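# Learning in Games with Uncorrected Feedback Loss: D-Stability Is ∀ℝ-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-agent online gradient descent (OGD) when each agent loses gradients at its own rate, i.i.d. over time, and makes no correction. We first observe that variationally stable games need no correction: plain OGD converges almost surely to their Nash set for all positive reception rates. We then ask exactly which games are robust to loss. For quadratic games with scalar actions, robust convergence (local on bounded action sets, global on the real line) is equivalent to D-stability, a matrix property whose characterization has been sought since the 1950s.

Our main result is that deciding D-stability is complete for the universal theory of the reals, and in particular coNP-hard. Hardness persists when the equilibrium is unique, lossless OGD converges in the above sense, and failure, if possible at all, occurs at loss probabilities no larger than any fixed ε > 0. We also prove coNP-hardness with a constant spectral margin. Unconditionally, we show that any description of D-stability by polynomial sign conditions needs degree exponential in the dimension. Finally, deciding whether *some* choice of rates yields convergence in a concave quadratic game is ∃ℝ-complete.

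## 1 Introduction

In multi-agent online learning, agents repeatedly play a game that they do not know, and each adjusts its action using only its own feedback. The basic rule is online gradient descent (OGD) [2], and the basic question is whether the joint action approaches a Nash equilibrium.

Zhou et al. [1] posed this question when agent $i$ receives its gradient only with probability $p_i$. An agent that skips the lost rounds moves, on average, at a fraction $p_i$ of its usual speed, so unequal rates distort the joint dynamics. Their reweighted OGD (ROGD) removes the distortion by dividing each received gradient by $p_i$. It converges in all variationally stable games.

This leaves a prior question open: **in which games does feedback loss matter?** One would like a checkable condition that is necessary and sufficient for OGD to converge at all rates. We show that no such condition exists under standard complexity assumptions, even for quadratic games, and we determine the exact complexity of the question.

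### 1.1 Related Work

Three lines of work bear on the problem.

**First**, the learning literature supplies sufficient conditions. These include diagonal strict concavity [3] and variational stability [1, 4], as well as conditions for unequal learning rates [5] and asynchronous updates [6]. For uncorrected OGD under loss, [1, Corollary 4.4] proves convergence when all the $p_i$ are equal.

**Second**, the same question arose for markets whose prices adjust at unknown speeds. Enthoven and Arrow [7] and Arrow and McManus [8] studied matrices that remain stable after multiplication by any positive diagonal matrix, now called *D-stable*. Many sufficient conditions are known [9], as are exact criteria in very small dimension [10]. A usable general characterization is a long-standing open problem; see the survey [11].

**Third**, several neighbouring problems are known to be hard. They include stability of interval matrices [12], recognition of P-matrices [13], stabilization with bounded gains [14], and computation of the structured singular value $\mu$ [15, 16]. The closest work is by Chen, Fan and Yu [17], who express D-stability as a real $\mu$ problem. This suggests hardness but does not prove it, since the reduction goes *to* the hard problem. To our knowledge, even coNP-hardness of D-stability had not been established.

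We borrow several ideas. Realizing a complex perturbation by an all-pass filter is the classical device behind the converse of the small-gain theorem [18]. Encoding quadratic optimization in $\mu$ goes back to [15, 16]. Doubly exponentially small numbers are a standard way to obtain strict inequalities in the theory of the reals [19]. Our colouring argument uses the roots-of-unity encoding and rounding of [20].

### 1.2 Our Contributions

We begin with a short observation. Uncorrected OGD converges almost surely in every variationally stable game, for all positive rates (Theorem 3.1). The value of reweighting therefore lies outside that class. In quadratic games with scalar actions, ROGD converges when the game matrix is stable, whereas OGD converges for all rates exactly when it is D-stable (Proposition 3.2). Here convergence is local on bounded action sets and global on the real line.

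Our main result is that **D-stability is ∀ℝ-complete** (Theorem 4.5). The hard games have a unique equilibrium, rewards that are strictly concave in the agent's own action, and a stable game matrix. Each is either robust to all losses or destabilized by loss probabilities of at most a prescribed $\varepsilon$.

The proof shows that a chain of slightly lossy agents can act as an arbitrary complex phase. Networks of such chains can then test whether a graph can be drawn in the plane with unit edges.

We add three further results. The problem remains coNP-hard with a constant spectral margin (Theorem 4.6). Every criterion for D-stability by polynomial sign conditions has exponential degree (Theorem 4.8). Deciding whether stabilizing rates exist is ∃ℝ-complete (Theorem 5.1). All proofs are in the appendix.

## 2 Problem setup

### 2.1 Rewards and Feedback Loss

We use the model of [1]. Agent $i\in\{1,\dots,N\}$ has a compact convex action set $\mathcal A_i$ and a reward $r_i$. The individual gradient $v_i(a)=\nabla_{a_i}r_i(a)$ is Lipschitz in the joint action $a$. The set of Nash equilibria is $\mathcal A^*$.

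Let $I_i^{n+1}\in\{0,1\}$ indicate that agent $i$ receives its gradient from round $n$. The vectors $I^n$ are i.i.d. over time, and their coordinates may be arbitrarily correlated. We call $p_i=\mathbb E I_i^n\in(0,1]$ the *rate* of agent $i$, and write $P=\operatorname{diag}(p)$. Step sizes are positive and deterministic, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.

---

**Algorithm 1:** OGD with Uncorrected Feedback Loss

Start from $Y^0=A^0\in\prod_i\mathcal A_i$. For $n=0,1,\dots$, each agent sets

$$Y_i^{n+1}=Y_i^n+\gamma_{n+1}I_i^{n+1}v_i(A^n),\qquad A_i^{n+1}=\operatorname{Proj}_{\mathcal A_i}(Y_i^{n+1}).$$

---

ROGD is the same rule with $I_i^{n+1}/p_i$ in place of $I_i^{n+1}$.

**Definition 2.1.** A game is *weighted variationally stable* if $\mathcal A^*\neq\emptyset$ and there are weights $w_i>0$ such that

$$\sum_i w_i\langle v_i(a),a_i-a_i^*\rangle\le0\quad\text{for all }a\text{ and all }a^*\in\mathcal A^*,$$

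with equality only if $a\in\mathcal A^*$. Unit weights cover the variationally stable games of [1].

### 2.2 Quadratic Games

A real $N\times N$ matrix $M$ defines a game $\mathcal G(M)$ with $\mathcal A_i=[-1,1]$ and

$$r_i(a)=-\tfrac12M_{ii}a_i^2-a_i\sum_{j\ne i}M_{ij}a_j .$$

Thus $v(a)=-Ma$. If the diagonal of $M$ is nonnegative, the game is concave and the origin is a Nash equilibrium.

**Definition 2.2.** The origin is *learnable* if, for all $\alpha,\delta\in(0,1)$, there are $\alpha_0,\Gamma>0$ such that

$$\mathbb P\big(\|A^n\|_2\le\alpha\text{ for all }n,\text{ and }A^n\to0\big)\ge1-\delta$$

whenever $\|A^0\|_2\le\alpha_0$ and $\sum\gamma_n^2\le\Gamma$. The game is *loss-robust* if the origin is learnable by Algorithm 1 under every loss distribution with positive rates.

**Definition 2.3.** A matrix $M$ is:

- *stable* if all its eigenvalues have positive real part;
- *D-stable* if $PM$ is stable for every positive diagonal $P$;
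- *regular* if it is stable and all its principal minors are positive.

By scaling, it suffices to test D-stability on $p\in(0,1]^N$.

If $M$ is regular, each reward is strictly concave in the agent's own action, and the origin is the only Nash equilibrium. Indeed, an equilibrium satisfies $a_i(Ma)_i\le0$ for every $i$, which forces $a=0$ by Lemma A.3.

### 2.3 Complexity Classes

The class ∃ℝ consists of the problems that reduce in polynomial time to real solvability of systems of integer polynomial equations and inequalities. The class ∀ℝ consists of their complements. It is known that coNP ⊆ ∀ℝ ⊆ PSPACE; see [19]. Input matrices have rational entries written in binary, and all reductions are many-one.

## 3 Uncorrected learning and energy function

### 3.1 Variationally Stable Games

The energy function of [1] is a sum over agents. The factor $1/p_i$ can therefore be placed in the energy instead of the algorithm. For a fixed $a^*\in\mathcal A^*$, define

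$$L(y)=\sum_i\frac{w_i}{p_i}\Big(\|y_i-a_i^*\|_2^2-\operatorname{dist}(y_i,\mathcal A_i)^2\Big).\tag{3.1}$$

**Theorem 3.1.** *In a weighted variationally stable game, Algorithm 1 satisfies $\operatorname{dist}(A^n,\mathcal A^*)\to0$ almost surely, for all positive rates.*

*Remark 1.* Section 2.3 of [1] states, without an example, that uncorrected OGD can fail in variationally stable games. Theorem 3.1 shows that it cannot under i.i.d. loss. The proof combines the argument of [1] with the rescaling by which diagonal Lyapunov stability implies D-stability [8].

### 3.2 An Exact Criterion in Quadratic Games

Standard stochastic approximation arguments give the following criterion.

**Proposition 3.2.** *For Algorithm 1 in $\mathcal G(M)$, the following are equivalent.*

1. *$PM$ is stable.*
2. *The origin is learnable.*
3. *If the action sets are replaced by $\mathbb R$, then $A^n\to0$ almost surely for every starting point and every step-size sequence.*

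*The same holds for ROGD with $M$ in place of $PM$. In particular, $\mathcal G(M)$ is loss-robust if and only if $M$ is D-stable.*

Among games with a stable matrix, reweighting is therefore needed at some rates exactly when the matrix is not D-stable.

## 4 The complexity of robust convergence to Nash equilibria

The reduction has three steps, one per subsection. Fix a rational $\varepsilon\in(0,1)$, and let $K$ be the smallest odd integer with $K\ge1+8/\varepsilon$. Write $\mathbb T$ for the complex unit circle.

### 4.1 Turning Loss Rates into Phases

Suppose that $M=(\mathrm{Id}-T)(\mathrm{Id}+T)^{-1}$ for a real matrix $T$. For complex $s\notin\{-p_1,\dots,-p_N\}$, expanding both sides gives

$$(s\,\mathrm{Id}+PM)(\mathrm{Id}+T)=(P+s\,\mathrm{Id})(\mathrm{Id}-ZT),\tag{4.1}$$

where

$$Z=\operatorname{diag}\big(\varphi(p_i,s)\big),\qquad \varphi(p,s)=\frac{p-s}{p+s}.$$

So $-s$ is an eigenvalue of $PM$ exactly when $\mathrm{Id}-ZT$ is singular. Note that $|\varphi(p,s)|\le1$ when $\operatorname{Re}s\ge0$.

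Varying one rate over $[1-\varepsilon,1]$ moves $\varphi$ along an arc. A product of $K$ such factors covers a whole circle.

**Lemma 4.1.** *For each $\rho\in(0,1]$ there is a nonzero $s$, purely imaginary if $\rho=1$, with*

$$\operatorname{Re}s\ \ge\ \sqrt{1-\varepsilon}\,\tanh\frac{\log(1/\rho)}{K},$$

*such that every complex number of modulus $\rho$ equals $\prod_{k=1}^K\varphi(p_k,s)$ for some $p\in[1-\varepsilon,1]^K$.*

### 4.2 Turning Circuits into Games

A *circuit* with $m$ gates takes an input $\xi\in\mathbb C$. Gate $j$ receives a fixed real linear combination of $\xi$ and the outputs of earlier gates, and multiplies it by a complex parameter $z_j$. The output of the circuit is another fixed real linear combination of $\xi$ and the gate outputs.

This output equals $G(z)\xi$, where the *transfer function* $G$ is a polynomial that is affine in each $z_j$. The *gain* of the circuit is

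$$g=\max_{|z_1|,\dots,|z_m|\le1}|G(z)|=\max_{z\in\mathbb T^m}|G(z)|.$$

Connecting circuits in series multiplies their gains. We call a circuit *tame* if $|G(z)|<1$ both for $z\in[-1,1]^m$ and for $z=(\zeta,\dots,\zeta)$ with $|\zeta|\le1$.

To obtain a game, append a gate $z_0$ at the output, and replace each gate by a chain of $K$ gates. This gives $N=K(m+1)$ gates, one per agent. Their outputs satisfy

$$x=Z(Sx+b\xi),\qquad x_N=z_0G(z)\,\xi.\tag{4.2}$$

Here $S$ is strictly lower triangular, $Z$ is the diagonal matrix of the $N$ parameters, and $z_j$ is now the product of the parameters along chain $j$. Feed $x_N$ back as the input by setting

$$T=S+be_N^\top,\qquad M=(\mathrm{Id}-T)(\mathrm{Id}+T)^{-1}.\tag{4.3}$$

**Lemma 4.2.** *If the circuit is tame, then $\mathrm{Id}+T$ is invertible and $M$ is regular. Whenever $\mathrm{Id}+T$ is invertible:*

1. *If $g<1$, then $M$ is D-stable.*
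2. *If $g>1$, then $PM$ has an eigenvalue with negative real part for some $p\in[1-\varepsilon,1]^N$.*

### 4.3 Controlling the Gain

We need two circuits. The first optimizes a quadratic form over unit complex numbers.

**Lemma 4.3.** *For a real symmetric positive semidefinite $d\times d$ matrix $Q$, there is a circuit with $2d$ gates, transfer function $G(x,y)=y^\top Qx$, and gain $\max_{x\in\mathbb T^d}x^*Qx$. At the points that appear in the definition of tameness, $|G|\le\max_{x\in\{\pm1\}^d}x^\top Qx$.*

The second performs a step of Newton's iteration for $\sqrt1$.

**Lemma 4.4.** *Adding three gates turns a circuit of gain $t\ge1$ into one of gain $f(t)=(t+1/t)/2$. Consequently, in time polynomial in $k$, one can build a rational circuit whose gain $t_k$ satisfies $1<t_k\le1+2^{1-2^k}$.*

*Remark 2.* We apply the first circuit to the problem of drawing a graph with unit edges. Its gain is exactly $1$ if a drawing exists, and otherwise falls short of $1$, possibly by a doubly exponentially small amount. The second circuit lifts the gain strictly above $1$ in the first case only.

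### 4.4 Main Results

**Theorem 4.5.** *Deciding whether a rational matrix $M$ is D-stable, or equivalently whether $\mathcal G(M)$ is loss-robust, is ∀ℝ-complete.*

*For every fixed rational $\varepsilon\in(0,1)$, the problem remains ∀ℝ-hard under the promise that $M$ is regular and that one of the following holds:*

1. *$M$ is D-stable.*
2. *$PM$ has an eigenvalue with negative real part for some $p\in[1-\varepsilon,1]^N$.*

*Remark 3.* In every hard instance, the origin is learnable by lossless OGD and by ROGD. The difficulty comes entirely from uncorrected loss.

The instability in Theorem 4.5 can be extremely weak. The next result shows that the problem stays hard when numerical precision plays no role.

**Theorem 4.6.** *For every fixed rational $\varepsilon\in(0,1)$ there is a constant $c>0$, independent of $N$, with the following property. Among regular rational matrices with $\|M\|_2\le1$, it is coNP-hard to distinguish case 1 from case 2:*

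1. *For every $p\in(0,1]^N$, all eigenvalues of $PM$ have real part at least $c\min_ip_i$.*
2. *For some $p\in[1-\varepsilon,1]^N$, an eigenvalue of $PM$ has real part at most $-c$.*

A sufficient condition for robustness that covered all of case 1 would separate the two cases. This gives the following consequence.

**Corollary 4.7.** *Unless P = NP, every sufficient condition for loss-robustness that is testable in polynomial time misses some games in case 1 of Theorem 4.6. Unless NP = coNP, the same holds for conditions witnessed by polynomial-size certificates that can be verified in polynomial time.*

Ordinary stability is described by the Routh–Hurwitz inequalities, whose degrees in the matrix entries are $O(N^2)$. D-stability has no comparable description, regardless of complexity assumptions.

**Theorem 4.8.** *Let $N\ge44$. Suppose that the set of real D-stable $N\times N$ matrices is a finite Boolean combination of sign conditions on real polynomials in the entries. Then one of these polynomials has degree at least $2^{\lfloor(N-11)/33\rfloor}$.*

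## 5 Extension: Choosing the Loss Rates

So far the rates were outside anyone's control. A platform that delivers the feedback could instead choose them, slowing some agents in order to stabilize the game. Fisher and Fuller [21] gave a classical sufficient condition for stabilization by diagonal scaling. Our circuits also determine the complexity of this problem.

**Theorem 5.1.** *Given a rational matrix $M$, deciding whether $PM$ is stable for some positive diagonal $P$ is ∃ℝ-complete. This remains true when $M$ has nonnegative diagonal. Hence it is ∃ℝ-complete to decide whether some rates make the origin learnable by Algorithm 1 in a concave game $\mathcal G(M)$.*

*Remark 4.* The proof attaches the circuit to two agents whose play oscillates. The rates can be tuned to damp the oscillation when the gain exceeds $1$, and cannot when it is below $1$.

## 6 Concluding remarks

Variational stability already protects OGD against i.i.d. feedback loss. The full class of protected games is ∀ℝ-hard to recognize, even among quadratic games with a unique equilibrium. This gives a different reason to reweight. In quadratic games, reweighting replaces an intractable robustness question by an ordinary stability test.

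Our hard instances have a growing number of agents, and we do not bound how many others each agent interacts with. It remains open whether hardness persists on interaction graphs of bounded degree. We have also not characterized global convergence on bounded action sets, where the projection makes the dynamics nonlinear.

## A Auxiliary results

We use six published results.

**Lemma A.1** ([1, Lemma A.3]). *Let $\gamma_n,b_n\ge0$ satisfy $\sum\gamma_n=\infty$, $\sum\gamma_nb_n<\infty$ and $|b_{n+1}-b_n|\le C\gamma_n$. Then $b_n\to0$.*

**Lemma A.2** ([22]). *Let $V_n,U_n\ge0$ be adapted, and suppose that $\mathbb E[V_{n+1}\mid\mathcal F_n]\le(1+\beta_n)V_n-U_n$ for summable constants $\beta_n\ge0$. Then, almost surely, $V_n$ converges and $\sum U_n<\infty$.*

**Lemma A.3** ([23]). *All principal minors of a real matrix $M$ are positive if and only if every real $a\ne0$ has a coordinate with $a_i(Ma)_i>0$.*

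**Lemma A.4** ([24]). *Call a graph $(V,E)$ realizable if there is a map $\pi:V\to\mathbb C$, not necessarily injective, with $|\pi(u)-\pi(v)|=1$ for every edge $uv$. Deciding realizability is ∃ℝ-complete.*

**Lemma A.5** ([25], quadratic case). *Let $f_0,\dots,f_m$ be integer polynomials of degree at most $2$ in $n\ge2$ variables. Suppose that their coefficients are bounded in absolute value by $\Lambda\ge2n+2m$. On a compact connected component of $\{f_1=\dots=f_m=0\}\subset\mathbb R^n$, the minimum of $f_0$ is either zero or at least $(2^{4+n/2}\Lambda)^{-n4^n}$ in absolute value.*

**Lemma A.6** ([26]; see also [27]). *There are a rational $\eta\in(0,1)$ and an integer $\Delta$ for which the following is NP-hard. Given a graph of maximum degree at most $\Delta$, distinguish whether it is 3-colourable or every 3-colouring leaves at least an $\eta$ fraction of its edges monochromatic.*

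## B Uncorrected learning and energy function

**Proof of Theorem 3.1.** The $i$-th bracket in (3.1) is nonnegative. Its gradient is $2(\operatorname{Proj}_{\mathcal A_i}(y_i)-a_i^*)$, which is 2-Lipschitz. Put

$$b(a)=\sum_iw_i\langle v_i(a),a_i^*-a_i\rangle\ge0.$$

Since $v$ is bounded and $\mathbb E[I_i^{n+1}\mid\mathcal F_n]=p_i$,

$$\mathbb E[L(Y^{n+1})\mid\mathcal F_n]\le L(Y^n)-2\gamma_{n+1}b(A^n)+C\gamma_{n+1}^2 .$$

Taking expectations and summing shows that $\sum\gamma_{n+1}b(A^n)<\infty$ almost surely.

The function $b$ is Lipschitz, and $\|A^{n+1}-A^n\|\le C'\gamma_{n+1}$. Lemma A.1 therefore gives $b(A^n)\to0$ almost surely. Every limit point of $A^n$ is then a zero of $b$, and so lies in $\mathcal A^*$. Compactness completes the proof. ∎

**Proof of Proposition 3.2.** Without projection, the iterates obey

$$x^{n+1}=x^n-\gamma_{n+1}B_{n+1}x^n .$$

The matrices $B_n$ are i.i.d., with norm at most some constant $\beta$. Their mean $B$ is $PM$ for OGD and $M$ for ROGD.

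A point that projects to the interior of the cube equals its projection. Hence the event in Definition 2.2 is the same for $A^n$ and for $x^n$.

*Suppose that $B$ is stable.* Choose $X\succ0$ with $XB+B^\top X=\mathrm{Id}$, and put $V_n=(x^n)^\top Xx^n$. Then

$$\mathbb E[V_{n+1}\mid\mathcal F_n]\le(1+C\gamma_{n+1}^2)V_n-\gamma_{n+1}\|x^n\|^2 .$$

By Lemma A.2, $V_n$ converges and $\sum\gamma_{n+1}\|x^n\|^2<\infty$. Since $\sum\gamma_n=\infty$, the limit is zero. This proves statement 3.

The process $V_n/\prod_{k\le n}(1+C\gamma_k^2)$ is a nonnegative supermartingale. When $\sum\gamma_n^2\le1$, the maximal inequality gives

$$\mathbb P\Big(\sup_n\|x^n\|>\alpha\Big)\le\frac{e^CV_0}{\lambda_{\min}(X)\,\alpha^2}.$$

Taking $\alpha_0$ small proves statement 2.

*Suppose that $B$ is not stable.* Choose a unit vector $w$ with $w^*B=\lambda w^*$ and $\operatorname{Re}\lambda\le0$. Take any real $x^0$ with $w^*x^0\ne0$; such points exist arbitrarily near the origin.

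Let $\gamma_n=a/n$ with $a\beta\le1/4$. Then $\|x^n\|\le(e(n+1))^{1/4}\|x^0\|$. The process

$$\zeta_n=\frac{w^*x^n}{\prod_{k\le n}(1-\gamma_k\lambda)}$$

is a martingale, and its denominator has modulus at least $1$. Its increments are bounded by $2\beta\gamma_{n+1}\|x^n\|$. It therefore converges almost surely and in $L^2$, with

$$\mathbb E|\zeta_\infty-\zeta_0|^2\le Ca^2\beta^2\|x^0\|^2 .$$

If $x^n\to0$, then $\zeta_\infty=0$. Chebyshev's inequality gives

$$\mathbb P(x^n\to0)\le \frac{Ca^2\beta^2\|x^0\|^2}{|w^*x^0|^2}.$$

Both this bound and $\sum\gamma_n^2$ tend to zero with $a$. So statements 2 and 3 fail. ∎

## C The complexity of robust convergence to Nash equilibria

### C.1 Phases and circuits

**Proof of Lemma 4.1.** Put $\omega=\sqrt{1-\varepsilon}$ and $\bar u=-\log\omega\ge\varepsilon/2$. Write $p=\omega e^u$, so that $p\in[1-\varepsilon,1]$ means $|u|\le\bar u$. For $s=\omega e^{\mathrm i\theta}$ with $0<\theta\le\pi/2$,

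$$\varphi(p,s)=\frac{\sinh u-\mathrm i\sin\theta}{\cosh u+\cos\theta}.$$

Its modulus and argument are

$$\kappa(u)=\sqrt{\frac{\cosh u-\cos\theta}{\cosh u+\cos\theta}},\qquad -\frac\pi2+\arctan\frac{\sinh u}{\sin\theta}.$$

The quantity $\kappa(0)\kappa(\bar u)^{K-1}$ is continuous in $\theta$. It tends to $0$ as $\theta\to0$, and equals $1$ exactly at $\theta=\pi/2$. Choose $\theta$ so that it equals $\rho$. Then

$$\rho\ge\kappa(0)^K=\exp\big(-K\operatorname{artanh}(\cos\theta)\big),$$

which gives the bound on $\operatorname{Re}s=\omega\cos\theta$.

Now move $(u_1,\dots,u_K)$ from $(0,-\bar u,\dots,-\bar u)$ to $(\bar u,\dots,\bar u,0)$ in $K-1$ stages. In stage $k$, move $u_k$ from $0$ to $\bar u$ and $u_{k+1}$ from $-\bar u$ to $0$, keeping

$$\kappa(u_k)\kappa(u_{k+1})=\kappa(0)\kappa(\bar u).$$

For $\theta<\pi/2$ this can be done continuously, because $\kappa$ is even and strictly increasing in $|u|$. For $\theta=\pi/2$ the constraint is vacuous.

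Along this path the product of the $K$ factors has modulus $\rho$. Its argument changes by

$$2(K-1)\arctan\frac{\sinh\bar u}{\sin\theta}\ \ge\ 2(K-1)\arctan\frac\varepsilon2\ \ge\ (K-1)\frac{\pi\varepsilon}4\ \ge\ 2\pi .$$

The product therefore visits the whole circle. ∎

**Proof of Lemma 4.2.** We have $\det(\mathrm{Id}-ZS)=1$. The rank-one determinant formula and (4.2) give

$$\det(\mathrm{Id}-ZT)=1-e_N^\top(\mathrm{Id}-ZS)^{-1}Zb=1-z_0G(z).\tag{C.1}$$

*Regularity.* Suppose that the circuit is tame. Then (C.1) is nonzero for every real diagonal $Z$ with entries in $[-1,1]$. Taking $Z=-\mathrm{Id}$ shows that $\mathrm{Id}+T$ is invertible.

If $P=\mathrm{Id}$ and $\operatorname{Re}s\ge0$, every chain has the same product $\varphi(1,s)^K$. Thus (C.1) is again nonzero, and $M$ is stable by (4.1).

Suppose that a real vector $a$ satisfies $a_i(Ma)_i\le0$ for all $i$. Write $a=x+Tx$, so that $Ma=x-Tx$. Then $x_i^2\le(Tx)_i^2$ for all $i$. Hence $x=ZTx$ for a real diagonal $Z$ with entries in $[-1,1]$. This forces $x=0$ and $a=0$. By Lemma A.3, $M$ is regular.

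*Statement 1.* For any positive rates and $\operatorname{Re}s\ge0$, all chain products lie in the closed unit disc. So $|z_0G(z)|\le g<1$. By (4.1) and (C.1), $-s$ is not an eigenvalue of $PM$.

*Statement 2.* The function

$$h(\rho)=\rho\max_{z\in\mathbb T^m}|G(\rho z)|$$

is continuous, with $h(0)=0$ and $h(1)=g>1$. Choose $\rho\in(0,1)$ with $h(\rho)=1$. There are then $z_1,\dots,z_m$ of modulus $\rho$ such that $z_0=1/G(z)$ also has modulus $\rho$.

Lemma 4.1 supplies a single $s$ with $\operatorname{Re}s>0$, and rates in $[1-\varepsilon,1]$ that realize all these chain products. By (4.1) and (C.1), $-s$ is an eigenvalue of $PM$. ∎

**Proof of Lemma 4.3.** Feed the input to $d$ gates with parameters $x_j$. Feed $(Qx)_j\xi$ to a gate with parameter $y_j$, and add the outputs of these $d$ gates. The transfer function is $y^\top Qx$. By Cauchy–Schwarz,

$$|y^\top Qx|^2\le(x^*Qx)(y^*Qy),$$

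with equality when $y=\bar x$. This gives the gain.

A convex function on the real cube is maximized at a sign vector, which gives the bound at real points. When all parameters equal $\zeta$ with $|\zeta|\le1$, we have $|G|\le\mathbf 1^\top Q\mathbf 1$, and $\mathbf 1$ is a sign vector. ∎

**Proof of Lemma 4.4.** Let the old circuit have transfer function $G$. Add gates with parameters $z,u,w$ and outputs

$$x_1=z\xi,\qquad x_2=u\,G\cdot\frac{\xi-x_1}8,\qquad x_3=w\Big(\frac\xi4-x_2\Big).$$

The old circuit is used once, on the input $(\xi-x_1)/8$. Let the new output be $\xi/2+x_1/4+x_2+x_3$. The new transfer function is

$$G'=\frac{2+z+w}4+uG\,\frac{(1-z)(1-w)}8.\tag{C.2}$$

For $z,w\in\mathbb T$, put $a=|1+z|/2$, $b=|1+w|/2$ and $h=(a+b)/2$. Then

$$|G'|\le h+\frac t2\sqrt{(1-a^2)(1-b^2)}\le h+\frac t2(1-h^2)\le\frac12\Big(t+\frac1t\Big).$$

Equality holds when $z=w$, $a=1/t$, $|G|=t$, and $u$ aligns the two terms of (C.2).

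Start from the gate-free circuit $G=2$ and iterate $k$ times. The coefficients have polynomial bit length. The identity

$$\frac{f(t)-1}{f(t)+1}=\Big(\frac{t-1}{t+1}\Big)^2\tag{C.3}$$

gives $t_k-1=2/(3^{2^k}-1)\in(0,2^{1-2^k}]$. ∎

### C.2 Proof of Theorem 4.5

The matrix $M$ fails to be D-stable exactly when there are $p>0$, a complex vector $x\ne0$ and a number $\lambda$ with $\operatorname{Re}\lambda\le0$ and $PMx=\lambda x$. Separating real and imaginary parts shows that D-stability is in ∀ℝ.

For hardness, take a graph as in Lemma A.4. Add a disjoint triangle, which does not affect realizability, and orient the $d$ edges arbitrarily. Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto the space of edge differences

$$\big\{(\pi(u)-\pi(v))_{uv\in E}:\ \pi\in\mathbb R^V\big\}.$$

The matrix $\Pi$ is rational and computable in polynomial time. Its complex range consists of the edge differences of maps $V\to\mathbb C$. Hence

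$$\delta:=\min_{x\in\mathbb T^d}x^*(\mathrm{Id}-\Pi)x$$

vanishes exactly when the graph is realizable.

*A lower bound on $\delta$.* Let $q$ be a common denominator of the entries of $\Pi$, of polynomial bit length, and put $\Lambda=\max(2q,6d)$. Apply Lemma A.5 to $q\,x^*(\mathrm{Id}-\Pi)x$ on $\mathbb T^d\subset\mathbb R^{2d}$. If $\delta\ne0$, then

$$\delta\ge\delta_0:=q^{-1}\big(2^{4+d}\Lambda\big)^{-2d\,16^d}.$$

Note that $\delta_0<1/3$. Since $\log\log(1/\delta_0)$ is polynomially bounded, we can compute a polynomially bounded $k$ with $2^{1-2^k}<\delta_0/d$.

*The circuit.* Connect the circuit of Lemma 4.3 for $Q=\Pi/d$ in series with that of Lemma 4.4. The gain is

$$g=(1-\delta/d)\,t_k.$$

If the graph is realizable, then $g=t_k>1$. Otherwise,

$$g<(1-\delta_0/d)(1+\delta_0/d)<1.$$

*Tameness.* Let $\sigma\in\{0,\pm1\}^d$ be the signed indicator of the added triangle, traversed cyclically. Then $\Pi\sigma=0$ and $\|\sigma\|^2=3$. Every sign vector $x$ has $|\sigma^\top x|\ge1$, so $x^\top\Pi x\le d-1/3$. At the points in the definition of tameness, the transfer function therefore has modulus at most $(1-\frac1{3d})t_k<1$.

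The matrix (4.3) is computable in polynomial time. By Lemma 4.2 it is regular, and it satisfies alternative 2 if the graph is realizable and alternative 1 otherwise. Proposition 3.2 gives the statement about games. ∎

### C.3 Proof of Theorem 4.6

Take a graph from Lemma A.6 and delete its isolated vertices. Use one variable for each vertex and one for each edge, so that $d=|V|+|E|\le3|E|$. Define a real symmetric matrix $Q_0$ by

$$x^*Q_0x=\sum_{e=uv}\Big(3\big(|x_u|^2+|x_v|^2+|x_e|^2\big)-|x_u+x_v+x_e|^2\Big).$$

Then $Q_0\succeq0$, $\|Q_0\|_2\le3\Delta$ and $Q_0\mathbf 1=0$. On $\mathbb T^d$, the form equals

$$9|E|-\sum_{e=uv}|x_u+x_v+x_e|^2 .$$

On sign vectors it is at most $8|E|$.

*The gain.* If the graph is 3-colourable, use the cube roots of unity as colours, and give each edge the root missing from its endpoints. The form then attains $9|E|$.

In the other case, fix $x\in\mathbb T^d$. Colour the vertices by a uniformly rotated partition of $\mathbb T$ into three equal arcs. If $x_u$ and $x_v$ are at angle $\theta\in[0,\pi]$, they receive the same colour with probability

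$$\Big(1-\frac{3\theta}{2\pi}\Big)_+\le\big(2\cos(\theta/2)-1\big)_+\le|x_u+x_v+x_e| .$$

The first inequality follows from concavity on $[0,2\pi/3]$, and the second from the triangle inequality. The right side therefore has average at least $\eta$ over the edges. By Cauchy–Schwarz, the form is at most $(9-\eta^2)|E|$.

Apply Lemma 4.3 to $Q=Q_0/\big((9-\eta^2/2)|E|\big)$. The circuit is tame. In the two cases, respectively, its gain satisfies

$$g=g_+:=\frac9{9-\eta^2/2}>1,\qquad g\le g_-:=\frac{9-\eta^2}{9-\eta^2/2}<1 .$$

*The norm.* Put $\ell=\lceil\sqrt d\rceil$. Divide the input and the output of the circuit by $\ell$, and replace $Q$ by $\ell^2Q$. The transfer function is unchanged.

The matrix $T$ is now block cyclic with $3K$ blocks. In order, these are $\mathbf 1/\ell$, $\ell^2Q$ and $\mathbf 1^\top/\ell$, each followed by $K-1$ identity blocks. Since $\ell^2\le12|E|$, we have $\|T\|_2\le5\Delta$.

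Every product of $4K$ consecutive blocks contains the factor $Q\mathbf 1=0$. Thus $T^{4K}=0$ and

$$(\mathrm{Id}+T)^{-1}=\sum_{j<4K}(-T)^j.$$

It follows that $\|M\|_2\le C$ for an integer $C$ that depends only on $\varepsilon$ and $\Delta$.

*The margins.* The polynomial $z_0G(z)$ is homogeneous of degree $3$. In the colourable case, the proof of Lemma 4.2 therefore uses $\rho=g_+^{-1/3}$. It produces an eigenvalue with real part at most $-c_+$, where

$$c_+=\sqrt{1-\varepsilon}\,\tanh\frac{\log g_+}{3K}.$$

In the other case, choose $c_-\in(0,1)$ so that $R=(1+c_-)/(1-c_-)$ satisfies $R^{3K}g_-<1$. If $\operatorname{Re}s\ge-c_-\min_ip_i$, then $|\varphi(p_i,s)|\le R$ for every $i$. Hence $|z_0G(z)|\le R^{3K}g_-<1$, and $-s$ is not an eigenvalue of $PM$.

The regular matrix $M/C$ and the constant $c=\min(c_+,c_-)/C$ prove the theorem. ∎

### C.4 Proof of Theorem 4.8

Take $\varepsilon=4/5$, so that $K=11$, and let $k=\lfloor(N-11)/33\rfloor\ge1$. For $(c,t)\in(0,1)\times(1,2)$, start from the gate-free circuit $G=t$. Apply the step of Lemma 4.4 $k$ times, and multiply the output by $c$. By (C.3), the gain is $c\,U_+(t)/U_-(t)$, where

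$$U_\pm(t)=(t+1)^{2^k}\pm(t-1)^{2^k}.$$

Setting every parameter to $-1$ in (C.1) and (C.2) gives

$$\det(\mathrm{Id}+T)=1+ct(-1/2)^k\ne0.$$

So (4.3) defines a matrix of order $11(3k+1)\le N$. Pad it with an identity block to obtain $M(c,t)$ of order $N$. By Lemma 4.2, this matrix is D-stable below the curve $c=U_-(t)/U_+(t)$ and is not D-stable above it.

The parameter $t$ enters only one row of $T$, and does so linearly. By Cramer's rule, the entries of $M(c,t)$ are rational functions with common denominator $\det(\mathrm{Id}+T)$. The numerators and the denominator have degree at most one in $t$.

Suppose that all polynomials in the description have degree at most $D$. Substituting $M(c,t)$ and clearing denominators turns them into polynomials in $(c,t)$ of degree at most $D$ in $t$. Discard those that vanish identically.

At each point of the curve, one of the remaining polynomials must vanish. Otherwise all signs, and hence D-stability, would be constant near that point. Some nonzero polynomial $\Psi(c,t)$ among them therefore vanishes at infinitely many points of the curve, and so on all of it.

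Since $U_+$ and $U_-$ are coprime, Gauss's lemma shows that $cU_+-U_-$ divides $\Psi$. Hence $D\ge\deg U_+=2^k$. ∎

## D Extension: choosing the loss rates

**Proof of Theorem 5.1.** By Lyapunov's theorem, stabilizing rates exist exactly when there are $p>0$ and a matrix $X=CC^\top$ with $XPM+(PM)^\top X=\mathrm{Id}$. So the problem is in ∃ℝ.

For hardness, use the tame circuit of Section C.2. Its gain exceeds $1$ if the graph is realizable and is below $1$ otherwise. We allow arbitrary positive rates, since a common rescaling puts them in $(0,1]$.

*Step 1: attach one agent to the circuit.* Take $S$ and $b$ from (4.2), and put $R=(\mathrm{Id}+S)^{-1}$. On the agents $0,1,\dots,N$, define

$$M_1=\begin{pmatrix}1+e_N^\top Rb&-e_N^\top R\\-2Rb&2R-\mathrm{Id}\end{pmatrix}.$$

Let $F(s)$ be the value of $z_0G(z)$ when the gate parameters are $\varphi(p_i,s)$ for $1\le i\le N$. With $P=\operatorname{diag}(p_0,\dots,p_N)$, we claim that

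$$\chi(s):=\det(s\,\mathrm{Id}+PM_1)=\big(s+p_0(1-F(s))\big)\prod_{i=1}^N(s+p_i),\tag{D.1}$$

$$H(s):=e_0^\top(sP^{-1}+M_1)^{-1}e_0=\frac1{s/p_0+1-F(s)}.\tag{D.2}$$

To see this, put $W=\operatorname{diag}(s/p_i)_{i\ge1}$. The block $W+2R-\mathrm{Id}$ is triangular, with diagonal entries $1+s/p_i$. Solve $(W+2R-\mathrm{Id})a=2Rb$, and set $x=R(a-b)$. Then

$$(\mathrm{Id}+W)x=(\mathrm{Id}-W)(Sx+b),$$

so $x_N=F(s)$ by (4.2). The Schur complement of this block in $sP^{-1}+M_1$ is $s/p_0+1-x_N$. This proves both identities.

The diagonal entries of $2R-\mathrm{Id}$ equal $1$. The remaining diagonal entry of $M_1$ is $1-z_0G(z)$ evaluated at $Z=-\mathrm{Id}$, which is positive by tameness.

*Step 2: attach an oscillator.* Add two agents with rates $\alpha$ and $\beta$, and define

$$M_2=\begin{pmatrix}0&-1&-e_0^\top\\1&0&0\\-e_0&0&M_1\end{pmatrix}.$$

This matrix has nonnegative diagonal and is computable in polynomial time. Put $\omega=\sqrt{\alpha\beta}$ and

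$$q_\tau(s)=\chi(s)\big(s^2+\omega^2-\tau sH(s)\big).$$

Each $q_\tau$ is a monic polynomial of degree $N+3$. Taking a Schur complement gives

$$\det\big(s\,\mathrm{Id}+\operatorname{diag}(\alpha,\beta,P)M_2\big)=q_\alpha(s).$$

So the rates are stabilizing exactly when all roots of $q_\alpha$ have negative real part.

Suppose that all roots of $\chi$ have negative real part. Then $\pm\mathrm i\omega$ are simple roots of $q_0$. As $\tau$ increases from zero, they move with velocity

$$\frac{ds}{d\tau}\Big|_{\tau=0}=\tfrac12H(\pm\mathrm i\omega).\tag{D.3}$$

*Step 3: if $g<1$, no rates stabilize $M_2$.* Fix any rates. On $\operatorname{Re}s\ge0$ we have $|F(s)|<1$, so $\chi(s)\ne0$ and $\operatorname{Re}H(s)>0$. By (D.3), $q_\tau$ has a root with positive real part for small $\tau>0$.

For $\tau>0$, no root lies on the imaginary axis. Indeed, $q_\tau(0)\ne0$. At a nonzero imaginary root, $\tau H(s)=s+\omega^2/s$ would be purely imaginary, contradicting $\operatorname{Re}H(s)>0$.

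By continuity of the roots, $q_\alpha$ also has a root with positive real part.

*Step 4: if $g>1$, some rates stabilize $M_2$.* By Lemma 4.1 with $\rho=1$, we can choose $\omega>0$ and $p_1,\dots,p_N$ such that $F(\mathrm i\omega)=g$.

At $p_0=0$, the roots of (D.1) are the numbers $-p_i$ and a simple root at zero. As $p_0$ increases, the latter moves with velocity $F(0)-1$. This is negative, because $F(0)=G(1,\dots,1)$ and the circuit is tame. Fix $p_0>0$ so small that all roots of $\chi$ have negative real part.

By (D.2), $\operatorname{Re}H(\pm\mathrm i\omega)$ has the sign of $1-g$, which is negative. By (D.3), all roots of $q_\alpha$ have negative real part for small $\alpha>0$. Taking $\beta=\omega^2/\alpha$ gives stabilizing rates.

Thus $M_2$ can be stabilized exactly when the graph is realizable. Proposition 3.2 gives the statement about learning. ∎
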